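\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{A Simple Proof of the Information-Computation Tradeoff for Learning Margin Halfspaces with Random Classification Noise}
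\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Statistical Query (SQ) complexity of learning $\gamma$-margin halfspaces to excess error $\eps$ under Random Classification Noise. Although $\widetilde O(1/(\gamma^2\eps))$ samples suffice for this task, Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (COLT 2023) showed that efficient SQ learners need the accuracy of roughly $1/(\gamma^{1/2}\eps^2)$ samples. We give a short, self-contained proof of their theorem. Our hard instance is essentially a mixture of two product distributions on the hypercube. Its analysis uses Hoeffding's inequality, one moment inequality with a few-line inductive proof, and a union bound. The same argument raises the lower bound to $\Omega(1/(\gamma^2\eps^2\log q))$ for learners making $q$ queries. For polynomial $q$, this matches the sample complexity of known efficient algorithms up to logarithmic factors.
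\end{abstract}

\section{Introduction}

This paper is about the cost that random label noise imposes on efficient learners for halfspaces with a margin. A (homogeneous) halfspace is a function $\x\mapsto\sign(\w\cdot\x)$, where $\w\in\R^d$ is a unit vector. It has margin $\gamma$ under a distribution on the unit sphere $\mathbb S^{d-1}$ if $|\w\cdot\x|\ge\gamma$ almost surely. With clean labels, efficiency is free: the Perceptron algorithm~\cite{Ros58} reaches error $\eps$ with the optimal $O(1/(\gamma^2\eps))$ samples.

\paragraph{Learning Margin Halfspaces with RCN}
Under Random Classification Noise (RCN)~\cite{AL88}, every label is negated independently with a fixed probability $\eta<1/2$. For constant $\eta$, an unbounded learner still needs only $\widetilde O(1/(\gamma^2\eps))$ samples~\cite{MN06}. The best polynomial-time learners use $\widetilde O(1/(\gamma^2\eps^2))$ samples~\cite{DDKWZ23a,KIT23}, a bound later extended to Massart noise~\cite{DZ24,CKST24}.

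The main theorem of Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis~\cite{DDKWZ23a} says that efficient Statistical Query algorithms cannot avoid the factor $1/\eps^2$. Its proof bounds the pairwise correlations of many biased threshold functions on the hypercube. This requires expressing their Fourier coefficients through Kravchuk polynomials and estimating those polynomials in several ranges of the degree. We ask:
\begin{center}
{\em Is there an instance whose hardness can be seen\\ without computing the spectrum of a threshold function?}
\end{center}
We exhibit such an instance. It also turns out to give a stronger bound.

\subsection{Our Results}

We begin with the learning problem.

\begin{definition}[Learning Margin Halfspaces with RCN]\label{def:problem}
A distribution $D$ on $\mathbb S^{d-1}\times\{\pm1\}$ is a \emph{$(\gamma,\eta)$-instance} if there is a unit vector $\w$ such that, for $(\x,y)\sim D$, we have $|\w\cdot\x|\ge\gamma$ and $\pr[y\ne\sign(\w\cdot\x)\mid\x]=\eta$ almost surely. A \emph{$(\gamma,\eta,\eps)$-learner} is a randomized algorithm that, on every such instance, outputs with probability at least $2/3$ a function $h:\mathbb S^{d-1}\to\{\pm1\}$ with $\err_D(h):=\pr_D[h(\x)\ne y]\le\eta+\eps$.
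\end{definition}

\paragraph{Statistical Query (SQ) Model}
An SQ learner accesses $D$ through adaptive calls to the following oracles~\cite{Kea98,FGRVX17}. It must succeed whichever valid answers they give.

\begin{definition}[STAT and VSTAT Oracles]
A query is a function $f:\mathbb S^{d-1}\times\{\pm1\}\to[-1,1]$. The oracle $\STAT(\tau)$ may return any number within $\tau$ of $\E_D[f]$. The oracle $\VSTAT(t)$ may return any number within $\max\{1/t,\sqrt{\Var_D[f]/t}\}$ of $\E_D[f]$.
\end{definition}

Both $\VSTAT(t)$ and $\STAT(t^{-1/2})$ model an empirical average over $t$ samples. Our result is the following.

\begin{theorem}[SQ Lower Bound, Informal]\label{thm:informal}
Fix $c\in(0,2)$ and let $\eta=1/3$. Every SQ $(\gamma,\eta,\eps)$-learner makes $2^{\Omega(\gamma^{-c})}$ queries, unless it calls $\STAT(\tau)$ with $\tau=O(\eps\gamma^{1-c/2})$ or $\VSTAT(t)$ with $t=\Omega(\gamma^{c-2}/\eps^2)$.
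\end{theorem}

This is the case $k=\lceil\gamma^{-c}\rceil$ of Theorem~\ref{thm:main}, which covers every noise rate. The main theorem of \cite{DDKWZ23a} (Theorem~3.2 there) is the same statement for $c\in(0,1/2)$, with the weaker thresholds $\eps\gamma^{1/4-c/2}$ and $\gamma^{c-1/2}/\eps^2$. We recover it, including the dimension of the hard instance, in Corollary~\ref{cor:original}.

The closest subsequent work is \cite{DDKWZ23b}, which proves an analogous bound for Gaussian marginals using pairwise correlations and Hermite expansions. Both \cite{DDKWZ23a} and \cite{DDKWZ23b} suggest that a modified construction should give $1/(\gamma\eps^2)$ in the margin setting, and the former asks for the right dependence on $\gamma$. Theorem~\ref{thm:informal} gives essentially $1/(\gamma^2\eps^2)$.

\subsection{Our Techniques}

From \cite{DDKWZ23a} we keep the idea of a rare positive class. It has mass $p=\Theta(\eps)$, it lies in a secret direction $\bv$ of the hypercube, and it is hidden among the far more numerous negative examples whose labels were flipped. That work fixes a uniform marginal and cuts out the positive class with a threshold. But the learning problem is distribution-free, so we may instead choose the two classes first and separate them afterwards.

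We draw negative examples uniformly from $\{\pm1\}^m$, and positive examples from the product distribution with mean $8\gamma\bv$. For large $m$, a halfspace separates the classes with margin $\gamma$, apart from a negligible fraction of points that we simply move. The gain is that the expectation of any function over the positive class, viewed as a function of $\bv$, is that same function with its degree-$j$ part multiplied by $(8\gamma)^j$. By hypercontractivity, it typically deviates from its mean by $O(\gamma)$, however large $m$ is. Hence the value of a query typically depends on $\bv$ only to order $p\gamma$, and the oracle can answer without looking at $\bv$. The same fact, applied to the output hypothesis, shows that the learner fails. We need no packing of nearly orthogonal vectors, no SQ dimension, and no reduction from testing.

The general tools are known. Answering from a fixed reference distribution is the standard SQ adversary~\cite{Kea98,FGRVX17}. Planted mixtures and hidden directions appear in \cite{FGRVX17} and \cite{DKS17}. Feldman, Perkins, and Vempala~\cite{FPV18} used hypercontractivity over the planted solution to improve quadratically on pairwise correlations for planted satisfiability, and \cite{DKRS23} gives a related query-by-query analysis in Gaussian space. Our contribution is a margin instance on which this method takes only a few lines.

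\subsection{Notation}

We write $\E_D$, $\Var_D$, and $\pr_D$ for expectation, variance, and probability under $D$, and $\U$ for the uniform distribution on $\{\pm1\}^m$. For $g:\{\pm1\}^m\to\R$, let $\|g\|_r=\E_\U[|g|^r]^{1/r}$. The monomials $\chi_S(\x)=\prod_{i\in S}x_i$, for $S\subseteq\{1,\dots,m\}$, form an orthonormal basis under $\U$. Thus we can write $g=\sum_S\widehat g(S)\chi_S$, and then $\E_\U[g]=\widehat g(\emptyset)$ and $\Var_\U[g]=\sum_{S\ne\emptyset}\widehat g(S)^2$.

\section{SQ Lower Bound for Learning Margin Halfspaces with RCN}\label{sec:lb}

Here we prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}[Main SQ Lower Bound]\label{thm:main}
Let $\eta\in(0,1/2)$, $0<\eps\le(1-2\eta)/4$, and $\gamma>0$. Let $k$ be a positive integer with $k\gamma^2\le2^{-11}$, let $d\ge\gamma^{-2}\ln(1/(\gamma\eps))+2$, and set
\[
t=\frac{\eta(1-2\eta)^2}{2^{15}\,k\,\gamma^2\eps^2}\;.
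\]
If a $(\gamma,\eta,\eps)$-learner on $\mathbb S^{d-1}$ makes at most $q$ queries, each to $\VSTAT(t)$ or $\STAT(t^{-1/2})$, then $q+1\ge\frac23\cdot4^k$.
\end{theorem}

\begin{corollary}[Theorem 3.2 of \cite{DDKWZ23a}]\label{cor:original}
Let $c\in(0,1/2)$, $0<\gamma\le2^{-8}$, $0<\eps\le1/12$, and $d\ge2^{12}\gamma^{-1/2}\ln(1/(\gamma\eps))+2$. A $(\gamma,1/3,\eps)$-learner on $\mathbb S^{d-1}$ that uses only $\STAT(21\eps\gamma^{1/4-c/2})$ and $\VSTAT(\gamma^{c-1/2}/(432\eps^2))$ makes $2^{\Omega(\gamma^{-c})}$ queries.
\end{corollary}

\begin{proof}
Such a learner also handles the larger margin $\gamma'=\gamma^{1/4}/64\ge\gamma$. Apply Theorem~\ref{thm:main} with margin $\gamma'$ and $k=\lceil\gamma^{-c}\rceil\le2\gamma^{-c}$. Then $k\gamma'^2\le2^{-11}$ and $t=1/(216k\gamma^{1/2}\eps^2)\ge\gamma^{c-1/2}/(432\eps^2)$.
\end{proof}

\paragraph{Range of Parameters}
The statement in \cite{DDKWZ23a} is asymptotic in $\gamma$ and leaves the ranges of $\eps$ and $d$ implicit. Its proof works in any dimension $d\gg1/\gamma$, for excess error at most $1/16$. It also needs $\log(1/(\gamma\eps))=O(\gamma^{-1/2})$ in order to apply the correlation bound (Lemma~3.5 there). Throughout that range, Corollary~\ref{cor:original} requires only dimension $O(1/\gamma)$. The corollary also covers all smaller $\eps$, with the dimension growing logarithmically in $1/\eps$.

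\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
p=\frac{2\eps}{1-2\eta}\;,\qquad \lambda=8\gamma\sqrt{2k}\;,\qquad \delta=(\gamma\eps)^2\;,\qquad m=\left\lceil\gamma^{-2}\ln\frac1{\gamma\eps}\right\rceil .
\]
The assumptions give $p\le1/2$, $\lambda\le1/4$, $\gamma<1/6$, and $m<d$. Moreover, $t=\eta/(8p\lambda)^2$. The quantity $\delta$ is an error term, and it satisfies $\delta<p\lambda$ and $\delta\le1/(4t)$.

For $\bv\in\{\pm1\}^m$, let $Q_\bv$ be the distribution on $\{\pm1\}^m$ with independent coordinates and mean $8\gamma\bv$. We call $\bv$ \emph{typical} for a function $g:\{\pm1\}^m\to\R$ if
\[
\big|\E_{Q_\bv}[g]-\E_\U[g]\big|\le2\lambda\sqrt{\Var_\U[g]}\;.
\]
The following lemma is proved in Section~\ref{ssec:typical}.

\begin{lemma}[Concentration Bound]\label{lem:typical}
For every $g$, all but at most a $4^{-k}$ fraction of the vectors $\bv\in\{\pm1\}^m$ are typical for $g$.
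\end{lemma}

\paragraph{The Hard Instances}
Let $P_\bv$ be the distribution of the following triple $(\x,z,y)$.
\begin{enumerate}
\item The clean label $z$ is $+1$ with probability $p$ and $-1$ otherwise.
\item The point $\x$ is drawn from $Q_\bv$ if $z=+1$, and from $\U$ if $z=-1$.
\item The observed label $y$ is $z$ negated with probability $\eta$, independently of $(\x,z)$.
\end{enumerate}
Let $P_0$ be defined in the same way with $\U$ in place of $Q_\bv$. It does not depend on $\bv$.

The instance $D_\bv$ is obtained by drawing from $P_\bv$ and replacing $\x$ with $z\bv$ whenever the condition
\begin{equation}\label{eq:margin}
z\,(\bv\cdot\x/m-4\gamma)\ge2\gamma
\end{equation}
fails. The point $z\bv$ satisfies \eqref{eq:margin} because $\gamma<1/6$, so \eqref{eq:margin} always holds under $D_\bv$. Define unit vectors in $\R^d$ by
\[
\bar\x=\frac{(\x/\sqrt m,\,1,\,0,\dots,0)}{\sqrt2}\;,\qquad
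\w=\frac{(\bv/\sqrt m,\,-4\gamma,\,0,\dots,0)}{\sqrt{1+16\gamma^2}}\;.
\]
Then \eqref{eq:margin} gives $z\,(\w\cdot\bar\x)\ge2\gamma/\sqrt{2+32\gamma^2}\ge\gamma$. Hence the law of $(\bar\x,y)$ under $D_\bv$ is a $(\gamma,\eta)$-instance. From now on we identify $\x$ with $\bar\x$.

Replacements are rare. Under $P_\bv$, given $z$, the quantity $\bv\cdot\x/m$ is an average of $m$ independent signs. Its mean is $8\gamma$ if $z=+1$ and $0$ if $z=-1$. So \eqref{eq:margin} fails only after a one-sided deviation of more than $2\gamma$. By Hoeffding's inequality~\cite{Hoe63}, this has probability at most $e^{-m(2\gamma)^2/2}\le\delta$. Therefore, for every function $\varphi$ with values in an interval of length $L$,
\begin{equation}\label{eq:close}
\big|\E_{D_\bv}[\varphi]-\E_{P_\bv}[\varphi]\big|\le L\delta\;.
\end{equation}

The next two claims show that a typical $\bv$ defeats any given query and any given hypothesis.

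\begin{claim}[Queries]\label{clm:query}
Let $f$ be a query and let $g(\x)=(1-\eta)f(\x,1)+\eta f(\x,-1)$. If $\bv$ is typical for $g$, then $\E_{P_0}[f]$ is a valid answer to $f$ on $D_\bv$, for both $\STAT(t^{-1/2})$ and $\VSTAT(t)$.
\end{claim}

\begin{proof}
The distributions $P_\bv$ and $P_0$ differ only when $z=+1$, so $\E_{P_\bv}[f]-\E_{P_0}[f]=p\,(\E_{Q_\bv}[g]-\E_\U[g])$. By \eqref{eq:close} and typicality,
\begin{equation}\label{eq:gap}
\big|\E_{D_\bv}[f]-\E_{P_0}[f]\big|\le2\delta+2p\lambda\sqrt{\Var_\U[g]}\;.
\end{equation}
Since $|g|\le1$, this is at most $4p\lambda\le t^{-1/2}$, which proves the claim for $\STAT$.

For $\VSTAT$, let $\tau=\max\{1/t,\sqrt{\Var_{D_\bv}[f]/t}\}$ and $\mu=\E_{D_\bv}[f]$. The negative class alone gives each pair $(\x,y)$ probability at least $(\eta/2)2^{-m}$ under $P_\bv$. Using convexity, then this bound, and then \eqref{eq:close},
\[
\Var_\U[g]\le\E_\U[(g-\mu)^2]\le2^{-m}\sum_{\x,y}(f(\x,y)-\mu)^2\le\frac2\eta\,\E_{P_\bv}[(f-\mu)^2]\le\frac2\eta\big(\Var_{D_\bv}[f]+4\delta\big)\;.
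\]
We have $\Var_{D_\bv}[f]\le t\tau^2$ and $4\delta\le1/t\le t\tau^2$. Hence $\Var_\U[g]\le4t\tau^2/\eta=(\tau/(4p\lambda))^2$. Also $2\delta\le1/(2t)\le\tau/2$. So each term on the right of \eqref{eq:gap} is at most $\tau/2$.
\end{proof}

\begin{claim}[Hypotheses]\label{clm:hyp}
Let $h$ be a hypothesis and let $g$ be the indicator of $\{h=1\}$. If $\bv$ is typical for $g$, then $\err_{D_\bv}(h)>\eta+\eps$.
\end{claim}

\begin{proof}
Let $a=\E_\U[g]$. Since $\Var_\U[g]\le1/4$, typicality gives $\E_{Q_\bv}[g]\le a+\lambda$. As $p\le1/2$,
\[
\pr_{P_\bv}[h(\x)\ne z]\ge(1-p)a+p(1-a-\lambda)\ge p(1-\lambda)\;.
\]
By \eqref{eq:close} and $\delta<p\lambda$, we get $\pr_{D_\bv}[h(\x)\ne z]>p(1-2\lambda)\ge p/2$. Therefore
\[
\err_{D_\bv}(h)=\eta+(1-2\eta)\,\pr_{D_\bv}[h(\x)\ne z]>\eta+\eps\;.\qedhere
\]
\end{proof}

To finish, let the oracle for $D_\bv$ answer a query $f$ with $\E_{P_0}[f]$ when this is valid, and with $\E_{D_\bv}[f]$ otherwise. Fix the learner's random coins and run it with the answers $\E_{P_0}[f]$. This produces at most $q$ queries and a hypothesis $h$, none of which depend on $\bv$. (If the run gives no output within $q$ queries, cut it off and choose $h$ arbitrarily.)

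By Lemma~\ref{lem:typical} and a union bound, all but a $(q+1)4^{-k}$ fraction of the vectors $\bv$ are typical for all the functions $g$ that the two claims attach to these queries and to $h$. For such a $\bv$, the run on $D_\bv$ is identical to this run by Claim~\ref{clm:query}, and it fails by Claim~\ref{clm:hyp}. Averaging over the coins, there is a $\bv$ on which the learner succeeds with probability at most $(q+1)4^{-k}$. This probability is at least $2/3$, and the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}\label{ssec:typical}

We use Bonami's inequality for even moments. Its short inductive proof is included in Appendix~\ref{app:bonami}.

\begin{fact}[\cite{Bon70}]\label{fact:bonami}
For every $F:\{\pm1\}^m\to\R$ and every integer $k\ge1$, we have $\|F\|_{2k}^2\le\sum_S(2k)^{|S|}\widehat F(S)^2$.
\end{fact}

The coordinates of $Q_\bv$ are independent, so $\E_{Q_\bv}[\chi_S]=(8\gamma)^{|S|}\chi_S(\bv)$. Hence
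\[
F(\bv):=\E_{Q_\bv}[g]-\E_\U[g]=\sum_{S\ne\emptyset}(8\gamma)^{|S|}\,\widehat g(S)\,\chi_S(\bv)\;.
\]
Since $2k(8\gamma)^2=\lambda^2\le1$, Fact~\ref{fact:bonami} gives
\[
\|F\|_{2k}^2\le\sum_{S\ne\emptyset}\lambda^{2|S|}\,\widehat g(S)^2\le\lambda^2\,\Var_\U[g]\;.
\]
By Markov's inequality for $F^{2k}$, we have $|F(\bv)|>2\|F\|_{2k}$ for at most a $4^{-k}$ fraction of the vectors $\bv$. All other vectors are typical. \qed

\section{Conclusions}

Choosing the two classes to be (nearly) product distributions reduces the SQ lower bound for margin halfspaces with RCN to one moment estimate. For constant $\eta$, the resulting bound agrees with the $\widetilde O(1/(\gamma^2\eps^2))$ sample complexity of known efficient learners, up to logarithmic factors.

Our results concern the SQ model only. The work \cite{DDKWZ23a} also deduces from its correlation estimates a bound for low-degree polynomial tests on its own instance, which we do not revisit. It would be interesting to know whether $1/(\gamma^2\eps^2)$ is also the right answer for efficient algorithms with direct access to samples. This does not follow from an SQ bound: for planted satisfiability, such algorithms are quadratically more economical than $\VSTAT$ algorithms~\cite{FPV18}.

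\appendix

\section{Omitted Proof from Section~\ref{sec:lb}}\label{app:bonami}

The following argument is classical; see \cite[Chapter~9]{OD14}.

\begin{proof}[Proof of Fact~\ref{fact:bonami}]
We use induction on $m$; the case $m=0$ is an equality. Write $F=A+x_mB$, where $A$ and $B$ do not depend on $x_m$. Separating even and odd factors shows that
\[
\binom{2k}{2j}=\binom kj\prod_{i=1}^j\frac{2k-2i+1}{2i-1}\le\binom kj(2k)^j\;.
\]
Odd powers of $x_m$ have mean zero, so the binomial theorem and H\"older's inequality give
\[
\E_\U[F^{2k}]=\sum_{j=0}^k\binom{2k}{2j}\E_\U[A^{2k-2j}B^{2j}]
\le\sum_{j=0}^k\binom kj(2k)^j\|A\|_{2k}^{2k-2j}\|B\|_{2k}^{2j}
=\big(\|A\|_{2k}^2+2k\|B\|_{2k}^2\big)^k .
\]
Thus $\|F\|_{2k}^2\le\|A\|_{2k}^2+2k\|B\|_{2k}^2$. By the induction hypothesis, the first term is at most $\sum_{S\not\ni m}(2k)^{|S|}\widehat F(S)^2$ and the second is at most $\sum_{S\ni m}(2k)^{|S|}\widehat F(S)^2$.
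\end{proof}

\end{document}
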